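# The Semideterministic Cognitive Interference Channel with Partially Cooperating Destinations: Sum Capacity, and the Capacity Region When the Relay Observes the Primary Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete memoryless cognitive interference channel with partially cooperating destinations (CIC-PC), in which the cognitive destination relays for the primary one. The channel is semideterministic if the relay's output is a function of the inputs. Kazemi and Hashemgeloogerdi solved this case under a "more capable" condition. We tighten their upper bound and give a new lower bound. For every semideterministic CIC-PC, these bounds determine the sum capacity, and every weighted sum capacity that weights the primary rate at least as much as the cognitive rate. They also locate the whole capacity region to within $\log\ell$ bits of primary rate, where $\ell$ is the largest number of primary symbols consistent with one input–output pair at the relay. The whole region is found exactly when $\ell=1$ and for linear deterministic channels. We do not find it for all semideterministic channels, and we show that doing so would settle a coding problem for noisy relay channels.

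## I. Introduction

The cognitive interference channel (CIC) [1] models a primary link that shares its medium with a cognitive link whose source knows the primary message. In the CIC with partially cooperating destinations (CIC-PC) [2], the cognitive destination also acts as a relay. We index the cognitive pair by 1 and the primary pair by 2.

Chu and Su [2] obtained the capacity region of the semideterministic CIC-PC in a high-interference-gain regime. Kazemi and Hashemgeloogerdi [3] gave a general upper bound, solved the degraded CIC-PC (see also [4]), and solved the semideterministic CIC-PC under a more capable condition. This condition is severe. If the relay has at least two input symbols, it forces the primary output to be independent of all inputs (Remark 3). Without such a condition, the semideterministic capacity region is known when the relay is absent, by Rini, Tuninetti and Devroye [5], and when the primary source is absent, by Liang and Kramer [6].

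Here all three transmitters are present, and no ordering between the destinations is assumed. We prove the following.

1. For every semideterministic CIC-PC and every $\mu\ge1$, the maximum of $R_1+\mu R_2$ has a single-letter formula (Theorem 3).
2. If the relay can read the primary symbol from its own input and output, the entire capacity region of the semideterministic CIC-PC has a single-letter formula. If it can only narrow that symbol down to $\ell$ candidates, the same formula is accurate to $\log\ell$ bits in $R_2$ (Theorem 4).
3. Four rank inequalities describe the capacity region of every linear deterministic CIC-PC (Corollary 1).

The converses follow from an upper bound that is never weaker than that of [3] and can be stronger by arbitrarily many bits. Weights $\mu<1$ remain unresolved for general semideterministic channels, and Theorem 5 identifies an obstacle.

Several ingredients come from earlier work. The auxiliaries $T,V$ of the converse follow [3], [6], and conditioning on past primary inputs is borrowed from channels with cribbing [7]. Cooperative binning for semideterministic relaying is due to [8]. A mutual information penalty for correlating the relay with a noncausally known state appears in [9]. Fixing the bin indices of an i.i.d. source to obtain a code follows [10].

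Section II defines the model. Section III proves the upper bound. Section IV states the lower bound and derives the capacity results. The lower bound is proved in the Appendix.

## II. Notations and Definitions

### A. Notations

All random variables take finitely many values, logarithms are binary, and $[a]^+=\max\{a,0\}$. We write $A\preceq B$ if $A$ is a function of $B$. Also $A_i^j=(A_i,\dots,A_j)$ and $A^j=A_1^j$. The input triple $(X_1,X_2,X_r)$ is denoted by $\mathbf X$.

### B. Definitions

**Definition 1.** A discrete memoryless CIC-PC is a channel $p(y_1,y_2|x_1,x_2,x_r)$ on finite alphabets. It is *semideterministic* if $Y_1=f(X_1,X_2,X_r)$ for some function $f$.

**Definition 2.** A $(2^{nR_1},2^{nR_2},n)$ code has independent uniform messages $W_1,W_2$ and codewords $X_1^n(W_1,W_2)$ and $X_2^n(W_2)$. The relay sends $X_{r,i}=\varphi_i(Y_1^{i-1})$, and destination $j$ estimates $W_j$ from $Y_j^n$.

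**Definition 3.** A rate pair is achievable if a sequence of such codes has vanishing average error probability. The capacity region $\mathcal C$ is the closure of the set of achievable pairs.

## III. A Tighter Upper Bound for the CIC-PC

In this section the channel need not be semideterministic. For auxiliaries $Q,T,V$, define

$$
\begin{aligned}
J_1&=I(V;Y_2),\\
J_2&=I(T;Y_1|X_r)+I(V;Y_2|T),\\
J_3&=H(X_2|Q)+I(V;Y_2|Q,X_2),\\
J_4&=H(X_2|Q,X_r)+I(T;Y_1|Q,X_2,X_r)+I(V;Y_2|Q,T,X_2),
\end{aligned}
$$

and let $J=\min\{J_1,J_2,J_3,J_4\}$.

**Theorem 1.** *For every discrete memoryless CIC-PC, $\mathcal C$ lies in the closure of the set of real pairs satisfying*

$$R_1\le H(Y_1|Q,X_2,X_r)-I(X_2;X_r|Q)-H(Y_1|\mathbf X),\tag{1a}$$

$$R_2\le\min\{J,\ I(\mathbf X;Y_2)\},\tag{1b}$$

$$R_1+R_2\le J+H(Y_1|V)-H(Y_1|\mathbf X)\tag{1c}$$

*for some joint distribution, consistent with the channel, in which $X_r\preceq T$, $(Q,T,X_2)\preceq V$, and $V\to(\mathbf X,Y_1)\to Y_2$ is a Markov chain.*

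*Proof.* Take a sequence of codes with vanishing error probability. Fano's inequality and memorylessness give, with $\delta_n\to0$,

$$n(R_1-\delta_n)\le I(W_1;Y_1^n|W_2)=H(Y_1^n|W_2)-\sum_iH(Y_{1,i}|\mathbf X_i),\tag{2}$$

$$n(R_2-\delta_n)\le I(W_2;Y_2^n)\le\sum_i I(\mathbf X_i;Y_{2,i}).\tag{3}$$

Put

$$Z_i=Y_{2,i+1}^n,\qquad Q_i=X_2^{i-1},\qquad T_i=(Y_1^{i-1},Z_i),\qquad V_i=(W_2,T_i).$$

These variables satisfy the required functional relations. They satisfy the Markov chain because $Y_{2,i}$ is not fed back to any transmitter.

We begin with $R_1$:

$$
\begin{aligned}
H(Y_1^n|W_2)&\le H(X_2^n,Y_1^n)-H(X_2^n)\\
&\le\sum_i\big[H(X_{2,i},Y_{1,i}|Q_i,X_{r,i})-H(X_{2,i}|Q_i)\big]\\
&=\sum_i\big[H(Y_{1,i}|Q_i,X_{2,i},X_{r,i})-I(X_{2,i};X_{r,i}|Q_i)\big],
\end{aligned}\tag{4}
$$

where the first line uses $X_2^n\preceq W_2$ and the second uses $X_{r,i}\preceq Y_1^{i-1}$.

Next let $\Gamma=\sum_iI(V_i;Y_{2,i}|Z_i)$. The Csiszár sum identity [11] states that, for any $D^n$ and $A$,

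$$\sum_iI(D^{i-1};Y_{2,i}|Z_i,A)=\sum_iI(Z_i;D_i|D^{i-1},A).$$

Taking $D^n=Y_1^n$ and $A=W_2$ gives

$$
\Gamma-I(W_2;Y_2^n)=\sum_iI(Y_1^{i-1};Y_{2,i}|Z_i,W_2)=H(Y_1^n|W_2)-\sum_iH(Y_{1,i}|V_i).
$$

This quantity is nonnegative. Hence (2) and (3) yield

$$
\begin{aligned}
n(R_2-\delta_n)&\le\Gamma,\\
n(R_1+R_2-2\delta_n)&\le\Gamma+\sum_i\big[H(Y_{1,i}|V_i)-H(Y_{1,i}|\mathbf X_i)\big].
\end{aligned}\tag{5}
$$

We now show that $\Gamma\le\sum_iJ_{s,i}$ for $s=1,\dots,4$, where $J_{s,i}$ is $J_s$ evaluated at time $i$. For $s=1$ this follows from $Z_i\preceq V_i$. For the other cases, the chain rule and the sum identity give

$$\Gamma=\sum_i\big[I(Z_i;D_i|D^{i-1})+I(V_i;Y_{2,i}|D^{i-1},Z_i)\big]\tag{6}$$

whenever $D^{i-1}\preceq V_i$ for all $i$. We also use, for any $A$,

$$I(V_i;Y_{2,i}|A)\le H(X_{2,i}|A)+I(V_i;Y_{2,i}|A,X_{2,i}).\tag{7}$$

With $D_i=Y_{1,i}$, the $i$th summand of (6) is at most $J_{2,i}$, since $X_{r,i}\preceq Y_1^{i-1}$.

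With $D_i=X_{2,i}$, inequality (7) bounds the summand by

$$H(X_{2,i}|Q_i)+I(V_i;Y_{2,i}|Q_i,Z_i,X_{2,i})\le J_{3,i}.$$

With $D_i=(X_{2,i},Y_{1,i})$, inequality (7) bounds it by

$$H(X_{2,i}|Q_i,Y_1^{i-1})+I(Z_i;Y_{1,i}|Q_i,Y_1^{i-1},X_{2,i})+I(V_i;Y_{2,i}|Q_i,T_i,X_{2,i})\le J_{4,i}.$$

Finally, evaluate all variables at an independent uniform time $\tau$, and append $\tau$ to $Q$, $T$ and $V$. The terms $I(V;Y_2)$, $I(T;Y_1|X_r)$ and $I(\mathbf X;Y_2)$ are at least their time averages. Every other term equals its time average. Thus $(R_1-\delta_n,R_2-\delta_n)$ satisfies (1). ∎

**Remark 1.** Theorem 1 implies the upper bound [3, Theorem 1], with the same $T$ and $V$. The three individual rate bounds there follow at once from (1a) and (1b). The first sum bound follows from $J\le J_1$ and $H(Y_1|V)-H(Y_1|\mathbf X)\le I(X_1;Y_1|V)$. The other two follow from

$$
\begin{aligned}
J_2+H(Y_1|V)-H(Y_1|\mathbf X)&=I(\mathbf X;Y_1|X_r)+I(V;Y_2|T)-I(V;Y_1|T)\\
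&\le I(\mathbf X;Y_1|X_r)+I(V;Y_2|T,Y_1)\\
&\le I(\mathbf X;Y_1,Y_2|X_r).
\end{aligned}
$$

Remark 5 shows that the improvement is unbounded.

## IV. Capacity Results for the Semideterministic CIC-PC

From now on the channel is semideterministic and rates are nonnegative. Then $H(Y_1|\mathbf X)=0$, and the Markov chain of Theorem 1 becomes $V\to\mathbf X\to(Y_1,Y_2)$. All single-letter distributions below satisfy this chain. Our achievability results rest on the following lower bound.

**Theorem 2.** *For a semideterministic CIC-PC, let $Q\preceq K$, $(K,X_r)\preceq T$ and $(T,X_2)\preceq V$. Define*

$$
\begin{aligned}
L=\min\big\{&I(V;Y_2),\ \ I(K;X_r,Y_1|Q)+I(V;Y_2|K),\\
&I(T;Y_1|Q,X_r)+I(V;Y_2|T)\big\},
\end{aligned}
$$

$$\Delta=I(K,X_2;X_r|Q)+I(T;X_2|K,X_r,Y_1).$$

*Then $\mathcal C$ contains every pair satisfying*

$$
\begin{aligned}
R_1&\le\max\{H(Y_1|V),\ H(Y_1|K,X_2,X_r)-\Delta\},\\
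R_2&\le L,\\
R_1+R_2&\le L+H(Y_1|V).
\end{aligned}\tag{8}
$$

*Proof.* See the Appendix. ∎

### A. Weighted Sum Capacity

**Definition 4.** Let $\mathcal R_0$ be the union of the rectangles

$$R_1\le H(Y_1|V),\qquad R_2\le\min\{J_1,J_2\}$$

over all distributions with $X_r\preceq T$ and $(T,X_2)\preceq V$. Let $m=|\mathcal X_1||\mathcal X_2||\mathcal X_r|$.

**Theorem 3.** *For every semideterministic CIC-PC and every $\mu\ge1$,*

$$
\max_{\mathcal C}(R_1+\mu R_2)=\max\Big[H(Y_1|V)+\mu\min\big\{I(V;Y_2),\ I(T;Y_1|X_r)+I(V;Y_2|T)\big\}\Big].\tag{9}
$$

*The maximum is over $p(t_0,v_0,x_1,x_2,x_r)$, with $T=(T_0,X_r)$, $V=(V_0,T,X_2)$, $|\mathcal T_0|\le m+2$ and $|\mathcal V_0|\le m+1$. Moreover, if $(R_1^*,R_2^*)$ maximizes the sum rate over $\mathcal R_0$, then $\mathcal C$ and $\mathcal R_0$ coincide in the half-plane $R_2\ge R_2^*$.*

*Proof.* We first bound the alphabets in Definition 4 by the support lemma [11, Appendix C]. Reduce $T_0$ while preserving $p(\mathbf x)$, $H(Y_1|V)$, $H(Y_2|V)$ and $H(Y_2|T)-H(Y_1|T)$. These are $m+2$ constraints. Then, for each $t_0$, reduce $V_0$ while preserving $p(\mathbf x|t_0)$ and the first two entropies, which makes $m+1$ constraints. Both steps preserve $J_1$ and $J_2$, so $\mathcal R_0$ is compact. It is also convex, as one sees by appending a time-sharing variable to $T$ and $V$.

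Theorem 2 with constant $Q$ and $K$ gives $\mathcal R_0\subseteq\mathcal C$. This proves achievability.

For the converse, let $(R_1,R_2)\in\mathcal C$. By Theorem 1 and compactness, there is a point $(h,j)\in\mathcal R_0$ with

$$R_2\le j,\qquad R_1+R_2\le h+j.$$

Adding $\mu-1$ times the first inequality to the second gives $R_1+\mu R_2\le h+\mu j$, which proves (9).

Suppose also that $R_2\ge R_2^*$. The segment from $(R_1^*,R_2^*)$ to $(h,j)$ lies in $\mathcal R_0$ and contains a point with second coordinate $R_2$. The coordinates of that point sum to at least $h+j$, so it dominates $(R_1,R_2)$. Hence $(R_1,R_2)\in\mathcal R_0$. ∎

**Remark 2.** For $\mu\ge1$, the region of [3, Theorem 4] has weighted sum $\max[H(Y_1|V)+\mu I(V;Y_2)]$. By (9), this value is correct if and only if some maximizer admits a $T$ with $X_r\preceq T\preceq V$ and

$$I(T;Y_1|X_r)\ge I(T;Y_2).$$

The more capable condition asks for this inequality, in strict form, with $T=V$ and for every distribution.

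**Remark 3.** Take a constant auxiliary in the more capable condition, and allow equality. It then reads

$$I(X_2;Y_1|X_r)\ge I(X_2,X_r;Y_2)\quad\text{for all }p(\mathbf x).\tag{10}$$

This is also part of the high-gain condition as quoted in [3, (57)].

Suppose $|\mathcal X_r|\ge2$, and let $\mathbf X$ be uniform on two triples with different relay symbols. The left side of (10) vanishes, so both triples induce the same law of $Y_2$. Two triples with the same relay symbol can each be compared with a third. Thus $Y_2$ is independent of the inputs, $R_2^*=0$, and Theorem 3 gives all of $\mathcal C$.

If $|\mathcal X_r|=1$, Theorem 2 with constant $Q,K,T$ meets Theorem 1 and gives the region of [5]. Our bounds therefore meet on the whole class of [3, Theorem 4].

### B. The Whole Capacity Region

**Definition 5.** The *ambiguity* of a semideterministic CIC-PC is

$$\ell=\max_{y_1,x_r}\big|\{x_2:\ f(x_1,x_2,x_r)=y_1\text{ for some }x_1\}\big|.$$

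Thus $\ell=1$ exactly when $X_2$ is a function of $(Y_1,X_r)$. This places no restriction on $p(y_2|x_1,x_2,x_r)$.

**Theorem 4.** *For a semideterministic CIC-PC, let $\mathcal R^*$ be the union of the regions*

$$R_1\le H(Y_1|Q,X_2,X_r)-I(X_2;X_r|Q),\tag{11a}$$

$$R_2\le\min\{J_1,J_3,J_4\},\tag{11b}$$

$$R_1+R_2\le\min\{J_1,J_3,J_4\}+H(Y_1|V)\tag{11c}$$

*over all $p(q,t_0,v_0,x_1,x_2,x_r)$, where $T=(T_0,Q,X_2,X_r)$, $V=(V_0,T)$, $|\mathcal Q|\le m+4$, $|\mathcal T_0|\le m+2$ and $|\mathcal V_0|\le m+1$. Then $\mathcal C\subseteq\mathcal R^*$, and*

$$(R_1,R_2)\in\mathcal R^*\ \Longrightarrow\ \big(R_1,[R_2-\log\ell]^+\big)\in\mathcal C.$$

*In particular, $\mathcal C=\mathcal R^*$ when $\ell=1$.*

*Proof.* Larger alphabets do not enlarge $\mathcal R^*$. To see this, reduce $Q$ while preserving $p(\mathbf x)$, the right side of (11a), $H(Y_1|V)$, $H(Y_2|V)$, $J_3$ and $J_4$. These are $m+4$ constraints. Then reduce $T_0$ and $V_0$ for each $q$, as in Theorem 3.

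For the converse, replace $T$ by $(T,Q,X_2)$ in Theorem 1. This leaves $J_1,J_3,J_4$ unchanged. Since the reduced distributions form a compact set, $\mathcal C\subseteq\mathcal R^*$.

For achievability, take $K=(Q,X_2)$ in Theorem 2. Then $\Delta=I(X_2;X_r|Q)$, so (11a) implies the first bound in (8). Put $e=H(X_2|Q,X_r,Y_1)$, so that $e\le\log\ell$. We have

$$
\begin{aligned}
I(K;X_r,Y_1|Q)&=H(X_2|Q)-e,\\
I(T;Y_1|Q,X_r)&=H(X_2|Q,X_r)-e+I(T;Y_1|Q,X_2,X_r).
\end{aligned}
$$

Hence $L=\min\{J_1,J_3-e,J_4-e\}$, which proves the claim when $R_2\ge\log\ell$. Otherwise we need only $(R_1,0)\in\mathcal C$. Since $R_1\le H(Y_1|X_2,X_r)$, this is achieved by fixing the best pair $(x_2,x_r)$ and using the noiseless map $f(\cdot,x_2,x_r)$. ∎

**Remark 4.** A constant $X_2$ has $\ell=1$. So Theorem 4 includes the private-message capacity region of the semideterministic relay broadcast channel [6, Theorem 8]. The penalty $I(X_2;X_r|Q)$ and the constraint $J_3$ play no role in that case. They measure the cost of coordinating the relay with a source that does not know $W_1$.

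**Remark 5.** This cost can be arbitrarily large. Let $X_1=(A,D)$, with $A,D,X_2,X_r\in\mathbb F_{2^k}$, and let $E$ be uniform channel noise in the same field. Set

$$Y_1=(A,X_2),\qquad Y_2=(E,\ EA+D,\ Y'),$$

where $Y'=X_r$ if $X_r=X_2$ and $Y'$ is an erasure otherwise. Here $\ell=1$.

Take $A,D,X_r$ independent and uniform, with $X_2=X_r$, $T=(A,X_r)$ and $V=\mathbf X$. In [3, Theorem 1], the bound on $R_1$ equals $k$ and the other five bounds equal $2k$. The closure of that region therefore contains $(k,k)$.

Now consider any distribution in Theorem 4. Two distinct affine maps agree at $E$ with probability at most $2^{-k}$. Two applications of Jensen's inequality give

$$H(EA+D|E,V)\ge\mathbb E\big[-\log\big(p(A|V)+2^{-k}\big)\big]\ge H(A|V)-1.$$

Thus $H(Y_2|V)-H(Y_1|V)\ge k-1$. With $\alpha=\Pr(X_2=X_r)$, we also have

$$H(Y_2)\le2k+1+\alpha k,\qquad H(Y_2|X_2)\le2k+1,\qquad H(X_2|X_r)\le1+(1-\alpha)k.$$

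Using (11c) with $J_1$, then (11c) with $J_3$, and then (11a), we obtain

$$
\begin{aligned}
R_1+R_2&\le k+2+\alpha k,\\
R_1+R_2&\le k+2+H(X_2|Q),\\
R_1&\le k+1+(1-\alpha)k-H(X_2|Q).
\end{aligned}
$$

Their sum is $3R_1+2R_2\le4k+5$. Together with $R_1\le k$, this gives, for $0<\mu<1$,

$$\max_{\mathcal C}(R_1+\mu R_2)\le(1+\mu)k-k\min\{\mu/2,\,1-\mu\}+5/2.$$

At every such weight, the upper bound of [3] is loose by an amount growing linearly in $k$.

### C. Linear Deterministic CIC-PC

**Definition 6.** A CIC-PC is *linear deterministic* if its inputs are vectors over a finite field $\mathbb F$ and both outputs are linear functions of $\mathbf X$. Its ambiguity is arbitrary.

**Corollary 1.** *The capacity region of a linear deterministic CIC-PC is*

$$
\begin{aligned}
R_1&\le H(Y_1|X_2,X_r),\qquad R_2\le H(Y_2),\\
R_1+R_2&\le\min\{H(Y_2)+H(Y_1|Y_2,X_2,X_r),\ H(Y_1,Y_2|X_r)\},
\end{aligned}
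$$

*evaluated with $\mathbf X$ uniform.*

*Proof.* Theorem 1, Remark 1 and the inequality $J_1+H(Y_1|V)\le H(Y_2)+H(Y_1|Y_2,V)$ give these bounds for some input law. The uniform law maximizes every conditional entropy of one linear map given another. This proves the converse.

For achievability, take $\mathbf X$ uniform and put

$$b=H(Y_2),\qquad c=H(Y_1,Y_2|X_r),\qquad h=H(Y_1|Y_2,X_2,X_r).$$

Identify a linear map with the span $\langle\cdot\rangle$ of its coordinate forms, so that entropy is dimension times $\log|\mathbb F|$. Choose a subspace $T$ with

$$\langle Y_1,X_r\rangle\cap\langle Y_2,X_2,X_r\rangle\subseteq T\subseteq\langle Y_1,X_r\rangle.$$

The value $u=H(Y_1|T)$ can be any multiple of $\log|\mathbb F|$ in $[0,h]$. We take $u=\min\{h,[c-b]^+\}$.

Let $V=(T,X_2,Y_2)$, and let $Q,K$ be constant. Then $\Delta=0$. The modular law gives $\langle Y_1,X_r\rangle\cap\langle V\rangle=T$, so $I(Y_1;V|T)=0$. Consequently $H(Y_1|V)=u$ and

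$$L=\min\{b,\ H(T|X_r)+H(Y_2|T)\}=\min\{b,c-u\}.$$

Our choice of $u$ makes $L=\min\{b,c\}$ and $L+u=\min\{b+h,c\}$. So (8) is the claimed region. ∎

### D. The Remaining Part of the Boundary

A deterministic $Y_1$ does not remove noise from the relaying problem. When $R_1$ is maximal, the cognitive input itself acts as noise.

**Definition 7.** Suppose $|\mathcal X_1|\ge2$ and each map $f(\cdot,x_2,x_r)$ is injective. Drawing $X_1$ i.i.d. and uniformly defines a relay channel with source input $X_2$, relay input $X_r$, relay output $Y_1$ and destination output $Y_2$. Let $C^*$ be the supremum of the rates at which this channel has codes with success probability $2^{-o(n)}$, along some sequence $n\to\infty$.

Thus $C^*$ is at least the capacity of that relay channel, with equality if it obeys an exponential strong converse.

**Theorem 5.** *Under the assumptions of Definition 7,*

$$\max\{R_2:\ (\log|\mathcal X_1|,R_2)\in\mathcal C\}=C^*.$$

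*Proof.* Let $R$ be smaller than the left side. For small $\delta>0$, take CIC-PC codes of rates $(\log|\mathcal X_1|-\delta,R)$ with error probability at most $1/2$. For fixed $w_2$, the correctly decoded messages $w_1$ have distinct codewords. Hence encoder 2, the relay functions and decoder 2 succeed on the relay channel with probability at least $2^{-n\delta-1}$. Letting $\delta\to0$ along a diagonal sequence gives $R\le C^*$.

Conversely, take relay codes of rate $R$ with success probability $P_n=2^{-o(n)}$. At least a fraction $P_n/2$ of the pairs $(w,x_1^n)$ have conditional success probability at least $P_n/2$. Let $(M,X_1^n)$ be uniform on those pairs, and run the code with message $M$. Then $H(M)\ge nR-o(n)$ and, by injectivity,

$$H(Y_1^n|M)=H(X_1^n|M)\ge n\log|\mathcal X_1|-o(n).$$

Given $(M,X_1^n)$, all inputs are fixed, so $Y_2^n$ has a product law. The blowing-up lemma [12] states, uniformly over product laws, that a set of probability $2^{-o(n)}$ has a Hamming neighborhood of radius $o(n)$ with probability $1-o(1)$. So with probability $1-o(1)$, the sequence $Y_2^n$ is within distance $o(n)$ of the decoding set of $M$.

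The decoding sets are disjoint, so each sequence is this close to at most $2^{o(n)}$ of them. Hence $H(M|Y_2^n)=o(n)$. Lemma 2 of the Appendix, with constant $\Omega$, now gives $(\log|\mathcal X_1|,R)\in\mathcal C$. ∎

**Remark 6.** Take $Y_1=X_1$ and $Y_2=(Y',X_r)$, with an arbitrary law $p(y'|x_1,x_2)$. The associated relay channel is the Ahlswede–Han channel [13], with a uniform state and rate-limited state information at the decoder. A formula for the whole region of every semideterministic CIC-PC would determine $C^*$ for all these channels. We know of no such result.

## V. Conclusions

For weights $\mu\ge1$, including the sum capacity, the semideterministic CIC-PC is solved without the more capable condition. Its whole capacity region is determined when the relay's input and output reveal the primary symbol, and when the channel is linear deterministic. For the other semideterministic channels, the region is located to within $\log\ell$ bits of primary rate. The exact boundary for $\mu<1$ is left open in general.

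## Appendix

We prove Theorem 2 using one known result and two further lemmas.

**Lemma 1** ([5, Theorem 1]). *Consider a semideterministic CIC without a relay, and any law of $(M,X_1,X_2)$ with $X_2\preceq M$. Its capacity region contains all pairs with*

$$R_1\le H(Y_1|X_2),\qquad R_2\le I(M;Y_2),\qquad R_1+R_2\le I(M;Y_2)+H(Y_1|M).$$

**Lemma 2.** *Consider a semideterministic CIC-PC. Along a sequence $N\to\infty$, let $(\Omega,M,\mathbf X^N)$ be random variables with $X_2^N\preceq M$. Given these variables, let the outputs have law $\prod_ip(y_{1,i},y_{2,i}|\mathbf x_i)$. Suppose there are functions $\varphi_i$ such that, with probability tending to one,*

$$X_{r,i}=\varphi_i(\Omega,Y_1^{i-1})\quad\text{for all }i\le N.\tag{12}$$

*Then $\mathcal C$ contains every pair satisfying*

$$
\begin{aligned}
NR_1&\le H(Y_1^N|X_2^N,\Omega)+o(N),\\
NR_2&\le I(M;Y_2^N|\Omega)+o(N),\\
N(R_1+R_2)&\le I(M;Y_2^N|\Omega)+H(Y_1^N|M,\Omega)+o(N).
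\end{aligned}\tag{13}
$$

*Proof.* First suppose that (12) always holds. For fixed $\omega$, the relay functions $\varphi_i(\omega,\cdot)$ turn $N$ channel uses into one use of a semideterministic CIC without a relay, with inputs $x_1^N,x_2^N$. Concatenate such segments, using the values of $\omega$ in rational proportions that approach $p(\omega)$. Apply Lemma 1 to the concatenation, with independent segments distributed as $(M,X_1^N,X_2^N)$ given $\Omega=\omega$. This gives (13) without the $o(N)$ terms.

In general, keep $(\Omega,M,X_1^N,X_2^N)$ and generate new relay inputs recursively from the $\varphi_i$. On the event (12), induction on $i$ shows that the new relay inputs and relay outputs equal the old ones. The two versions of $Y_2^N$ can be coupled to agree on that event too. By Fano's inequality, each information quantity in (13) changes by $o(N)$. Lowering both rates by $o(1)$, but not below zero, reduces the claim to the first case. It then follows because $\mathcal C$ is closed. ∎

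**Lemma 3.** *Take $n$ i.i.d. copies of $(G_1,\dots,G_s,Z)$. Let $F_j$ be the image of $G_j^n$ under a uniformly random map into $\lceil2^{n\rho_j}\rceil$ bins. Suppose the maps, denoted collectively by $\Phi$, are independent of each other and of the source. Then*

$$H(F_1,\dots,F_s|Z^n,\Phi)\ge n\min_{S\subseteq\{1,\dots,s\}}\Big[H(G_S|Z)+\sum_{j\notin S}\rho_j\Big]-o(n).$$

*Proof.* Fix a source realization $(g^n,z^n)$. Consider the probability, given $z^n$ and $\Phi$, of the index vector assigned to $g^n$. Group the source sequences by the set $S$ of components in which they agree with $g^n$. The average of this probability over $\Phi$ is then at most

$$\sum_Sp(g_S^n|z^n)\,2^{-n\sum_{j\notin S}\rho_j}.$$

By Jensen's inequality, the entropy is at least

$$\mathbb E\min_S\Big[-\log p(G_S^n|Z^n)+n\sum_{j\notin S}\rho_j\Big]-s.$$

The law of large numbers in $L^1$ completes the proof. ∎

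*Proof of Theorem 2.* We start from i.i.d. variables and put enough bin indices into $\Omega$ for the relay to compute its input causally. We then bound the information that these indices reveal.

**Construction.** Fix $\varepsilon>0$ and an integer $B\ge2$. Let $N=nB$ with $n\to\infty$. Draw $N$ i.i.d. copies of all the single-letter variables and split them into $B$ blocks of length $n$. Write $A[b]$ for block $b$ of a variable $A$. For $b=1,\dots,B$, define

$$
\begin{aligned}
G'_b&=(K[1],\dots,K[b-1],Q[b]),\\
G''_b&=(T[1],\dots,T[b-1],Q[b],X_r[b]).
\end{aligned}
$$

Grouping symbols by their position within a block, these form $n$ i.i.d. copies of a fixed random vector. Let $F'_b$ and $F''_b$ be their indices under independent random binnings of rates

$$
\begin{aligned}
\rho'&=H(Q)+H(K|Q,X_r,Y_1)+\varepsilon,\\
\rho''&=H(X_r|Q)+H(T|K,X_r,Y_1)+\varepsilon.
\end{aligned}
$$

Put $\rho=\rho'+\rho''$ and $\delta=2\varepsilon+\rho/B$. The chain rule gives

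$$
\begin{aligned}
\rho'&=H(K)-I(K;X_r,Y_1|Q)+\varepsilon,\\
\rho&=H(T)-I(T;Y_1|Q,X_r)+2\varepsilon.
\end{aligned}\tag{14}
$$

Let $F'$ and $F''$ collect the indices over all blocks, and let $\Phi$ collect the maps. We apply Lemma 2 with $M=V^N$ and $\Omega=(\Phi,F',F'')$. Since $\Omega\preceq(M,\Phi)$ and $\Phi$ is independent of the source,

$$H(Y_j^N|M,\Omega)=NH(Y_j|V),\qquad j=1,2.\tag{15}$$

**The relay.** We have

$$
\begin{aligned}
H(G'_b\,|\,G''_{b-1},Y_1[b-1])&\le n(\rho'-\varepsilon),\\
H(G''_b\,|\,G'_b,G''_{b-1},Y_1[b-1])&\le n(\rho''-\varepsilon),
\end{aligned}
$$

where variables of index $0$ are constant. Suppose the relay knows $G''_{b-1}$ and has received $Y_1[b-1]$. By Slepian–Wolf random binning [11, Chapter 10], it recovers $G'_b$ and then $G''_b$ from $\Omega$, with vanishing error probability. In particular, it knows $X_r[b]$ before block $b$ begins. A union bound over the $2B$ decoding steps proves (12).

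**The primary rate.** By (15),

$$I(M;Y_2^N|\Omega)=NI(V;Y_2)-I(F',F'';Y_2^N|\Phi).\tag{16}$$

Apply Lemma 3 to all $2B$ indices, with side information $Y_2^N$. Given a subset $S$ of the indices, let $k$ be the largest $b$ with $F''_b\in S$. Let $j$ be the largest $b$ with $F'_b\in S$ or $F''_b\in S$. Set either value to $1$ if there is no such $b$, so that $1\le k\le j\le B$.

The sources in $S$ determine $T[1],\dots,T[k-1]$ and $K[k],\dots,K[j-1]$. The bracket in Lemma 3 is therefore at least

$$(k-1)H(T|Y_2)+(j-k)H(K|Y_2)+(B-j)\rho'+(B-k)\rho''\ \ge\ (B-1)\theta,$$

where $\theta=\min\{H(T|Y_2),\ H(K|Y_2)+\rho'',\ \rho\}$. Since $H(F',F''|\Phi)\le N\rho+o(N)$, it follows that

$$I(F',F'';Y_2^N|\Phi)\le N(\rho-\theta+\rho/B)+o(N).$$

By (14),

$$
\begin{aligned}
\rho-\theta&\le2\varepsilon+\max\big\{I(T;Y_2)-I(T;Y_1|Q,X_r),\ I(K;Y_2)-I(K;X_r,Y_1|Q),\ 0\big\}\\
&=2\varepsilon+I(V;Y_2)-L.
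\end{aligned}
$$

Substituting into (16) gives

$$I(M;Y_2^N|\Omega)\ge N(L-\delta)-o(N).\tag{17}$$

**The cognitive rate.** Put $U=(K,X_2)$. Since $F'\preceq(U^N,\Phi)$,

$$H(Y_1^N|X_2^N,\Omega)\ge H(Y_1^N|U^N,\Omega)=NH(Y_1|U)-I(F'';Y_1^N|U^N,\Phi).\tag{18}$$

Using $Q\preceq U$ and $X_r\preceq T$, we find

$$
\begin{aligned}
\rho''-H(T|U,Y_1)&=I(X_r;U,Y_1|Q)+I(T;X_2|K,X_r,Y_1)+\varepsilon\\
&=\Delta+I(X_r;Y_1|U)+\varepsilon>0.
\end{aligned}\tag{19}
$$

Apply Lemma 3 to $F''$ alone, with side information $(U^N,Y_1^N)$. With $k$ as before, its bracket is at least

$$(k-1)H(T|U,Y_1)+(B-k)\rho''\ge(B-1)H(T|U,Y_1).$$

By (19), the mutual information in (18) is then at most $N[\Delta+I(X_r;Y_1|U)+\delta]+o(N)$. Hence

$$H(Y_1^N|X_2^N,\Omega)\ge N\big[H(Y_1|K,X_2,X_r)-\Delta-\delta\big]-o(N).\tag{20}$$

By (15), the left side of (20) is also at least $NH(Y_1|V)$.

Now let $(R_1,R_2)$ satisfy (8). By (15), (17) and (20), the pair $([R_1-\delta]^+,[R_2-\delta]^+)$ satisfies (13), so it belongs to $\mathcal C$. Letting $\varepsilon\to0$ and $B\to\infty$ completes the proof. ∎
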